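# Sharp worst-case learning curves for compressed, steep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that labels depend on only $k$ of $d$ Gaussian coordinates. Paccolat, Petrini, Geiger, Tyloo and Wyart argued that feature learning on $p$ examples amplifies the informative weights of a one-hidden-layer ReLU network by a factor $\Lambda\sim\sqrt p$. They then predicted the exponent of the test error, $\epsilon\sim p^{-\beta}$, by analogy with kernels. We determine what this compression guarantees, at fixed $d$ and up to logarithms.

We consider all networks, of any width, that fit the training set and are *steep*: their slope across the class boundary is comparable to the norm of their weights. Among those with $\Lambda\ge\sqrt p$, the worst-case exponent is exactly $(2d+1)/(3d)$ for stripes and $(k+2)/(3k)$ for cylinders with $k\ge2$. These exponents exceed the predicted ones for $k\le4$, giving $2/3$ instead of $1/2$ for the circular cylinder. They fall below the predicted ones for $k\ge5$ and large $d$. On a class of perturbed cylinders, no learning rule can exceed $(k+2)/(3k)$.

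Finally, for cylinders and networks with nonnegative output weights and no hidden biases, neither compression nor steepness has to be assumed. Fitting alone forces the exponent $(k+2)/(3k)$ and, in the balanced parametrization, a polynomially large $\Lambda$.

## 1 Introduction and related works

A common explanation for the sample efficiency of neural networks is that they learn to ignore variations of the input that leave the label unchanged. To make it quantitative, one must say how strongly training suppresses these directions, and how much accuracy a given suppression buys.

Paccolat et al. [1] addressed both questions for Gaussian data with $k$ informative and $d_\perp=d-k$ uninformative directions. Their answer to the first is an amplification factor $\Lambda\sim\sqrt p$. For the second, they assumed that a network with compressed weights behaves like a kernel machine on compressed inputs. This leads to

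$$
\beta_{\rm Feature}=\frac{2d-1}{3d-2}\quad(k=1),\qquad \beta_{\rm Feature}=\frac{d+d_\perp/2}{3d-2}\quad(k\ge2). \tag{1}
$$

That step is heuristic. It leaves open whether compression implies these exponents, whether it implies better ones, and whether more compression would help.

### 1.1 Our contribution

We study the largest test error among fitting networks with a given amplification factor. Some nondegeneracy condition is needed, because adding a large neuron with zero output weight inflates $\Lambda$ without changing the predictor. We use steepness, defined in Section 2.3. All rates below are at fixed $d$ and up to logarithms.

(i) For any compact $C^2$ boundary in the informative space and $1\le\lambda\le p^{1/k}$, every steep fitting network with $\Lambda\ge\lambda$ has error at most $p^{-(d+2)/(3d)}\lambda^{-2d_\perp/(3d)}$ (Section 2).

(ii) For stripes, this bound is attained at every $\lambda\in[1,p]$ (Section 3).

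(iii) For cylinders, its final value $p^{-(k+2)/(3k)}$ is attained even with $\Lambda=\infty$. On a class of perturbed cylinders, it is also a lower bound for every learning rule (Section 4).

(iv) For cylinders, every fitting network with nonnegative output weights and no hidden biases achieves this rate. Its balanced parametrization has $\Lambda$ at least $p^{(k+2)/(6k)}$, which is sharp for $k=2$ (Section 5).

At $\Lambda\ge\sqrt p$, the comparison with (1) is as follows. The first three rows are the synthetic tasks whose learning curves are reported in [1].

| Task | Prediction (1) | Exact worst-case exponent of steep networks |
|---|---|---|
| stripe, $d=5$ | $9/13$ | $11/15$ |
| stripe, $d=10$ | $19/28$ | $7/10$ |
| cylinder, $k=2$, $d=3$ | $1/2$ | $2/3$ |
| cylinder, $k=10$, $d=100$ | $145/298$ | $2/5$ |

We do not prove that the gradient dynamics of [1] ends at a steep network with $\Lambda\sim\sqrt p$. If it does, then (1) underestimates its asymptotic exponent on all three of those tasks.

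### 1.2 Related works

The kernel exponents behind (1) come from scaling arguments in [2]. Shallow networks adapt to low-dimensional structure under norm regularization [3], and under margin maximization when the classes are separated by a gap [4]. Our classes touch, and we do not assume that any norm is minimized. Norm minimization itself need not produce a low-dimensional predictor [5].

The exponent $\frac12+\frac3{2n}$ governs zonoid approximation [6, 7], as well as the entropy and approximation rates of ReLU networks in $n$ variables [8, 9]. Petersen and Voigtlaender [10] showed that boundaries given by graphs from a class of entropy $\varepsilon^{-1/\alpha}$ have minimax exponent $\alpha/(\alpha+1)$. With $n=k-1$, these results already point to the number $(k+2)/(3k)$, and they are the closest rigorous precedent. What we add is the dependence on $\Lambda$, its sharpness on fixed tasks, and a bound that holds for every steep interpolant in $d$ dimensions.

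Gamarnik, Kızıldağ and Zadik [11] showed that, with nonnegative output weights, a small regression loss bounds the norm of the output layer. Section 5 shows that positivity can also control the directions of the weights.

Our proofs use Maurey's sampling after a coarse approximation, as in [12], and the idea of sparsifying a classifier before counting [13]. The minimax bound follows Assouad's argument.

## 2 General considerations on data and networks

### 2.1 Data

Write $x=(u,v)\in\mathbb R^k\times\mathbb R^{d_\perp}$, with $1\le k<d$. The training points $x^1,\dots,x^p$ are independent with law $P=\mathcal N(0,I_d)$. The label $y(x)=y(u)\in\{\pm1\}$ changes sign exactly across a nonempty compact $C^2$ hypersurface $\Gamma\subset\mathbb R^k$ without boundary. When $k=1$, $\Gamma$ is a finite set and we have a *stripe model*. The *cylinder model* has $k\ge2$ and $y=\operatorname{sign}(|u|-R)$.

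Set $\ell=\log p$, with $p$ large. Constants $c,C>0$ depend only on $d$ and the task. We write $A\lesssim B$ for $A\le\ell^CB$, and $A\asymp B$ for equality up to constant factors. "With high probability" means with probability tending to one.

Let $\bar x=(\bar u,v)$, where $\bar u$ is the point of $\Gamma$ nearest to $u$, which is unique almost everywhere. Let $t(x)=y(x)|x-\bar x|$ be the signed distance to the boundary. On the interface $\Sigma=\Gamma\times[-\ell,\ell]^{d_\perp}$, let $\nu$ be the product of surface measure (counting measure if $k=1$) and Gaussian measure.

The normal map of $\Gamma$ has Jacobian at most $C(1+|t|)^{k-1}$, and it is a diffeomorphism for small $|t|$. Hence, for some $t_0\in(0,1]$, the density $q$ of $(\bar x,t)$ with respect to $\nu\otimes dt$ satisfies

$$
q\le Ce^{-t^2/4}\ \text{ everywhere},\qquad q\ge c\ \text{ for }|t|\le t_0. \tag{2}
$$

### 2.2 Networks and amplification factor

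With $\sigma(s)=\max(s,0)$, a network is

$$
F(x)=a_0+\big\langle a\,\sigma(\omega\cdot x+b)\big\rangle .
$$

The brackets average over a probability distribution of neurons $(a,\omega,b)$ with finite second moments. This covers finite and infinite width. It also covers the predictor $\alpha(f-f_0)$ of [1], by counting both the trained and the initial neurons.

The network *fits* if $y(x^\mu)F(x^\mu)>0$ for all $\mu$. Its test error is $\epsilon(F)=P(yF\le0)$. The amplification factor of [1] and the weight norm are

$$
\Lambda^2=\frac{\langle|\omega_\parallel|^2\rangle/k}{\langle|\omega_\perp|^2\rangle/d_\perp},\qquad W=\langle a^2\rangle^{1/2}\langle|\omega|^2\rangle^{1/2}.
$$

The function $F$ is Lipschitz with constant $N=\langle|a||\omega|\rangle$. By Cauchy–Schwarz,

$$
N\le W,\qquad \langle|a||\omega_\perp|\rangle\le\sqrt d\,W/\Lambda. \tag{3}
$$

### 2.3 Steepness and the upper bound

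For $\kappa\ge1$, a network is *$\kappa$-steep* if

$$
y(x)\,[F(x)-F(\bar x)]\ \ge\ \frac W\kappa\,\min(|t(x)|,1)\qquad\text{for almost every }|x|\le\ell. \tag{4}
$$

This condition is unchanged when a constant is added to $F$, so it does not say where $F$ vanishes. "Steep" alone means that $\kappa$ is a sufficiently large constant.

**Theorem 1.** *Fix $\lambda=\lambda(p)\in[1,p^{1/k}]$. With high probability, every $\kappa$-steep fitting network with $\Lambda\ge\lambda$ satisfies*

$$
\epsilon(F)\lesssim\kappa\,\Delta(\lambda),\qquad \Delta(\lambda)=p^{-\frac{d+2}{3d}}\,\lambda^{-\frac{2d_\perp}{3d}}.
$$

The smallest value of this bound is $\Delta_*:=\Delta(p^{1/k})=p^{-(k+2)/(3k)}$.

### 2.4 Effective width

The mechanism is that a compressed network, however wide, is described on the interface by few parameters. Fitting then forces

$$
\mathcal I(F)=\int_\Sigma|F|\,d\nu
$$

to be small.

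Cover $\Gamma$ by finitely many bi-Lipschitz $C^2$ charts $\Phi:[0,1]^{k-1}\to\Gamma$. For integers $1/r$ and $1/\varrho$, divide $[0,1]^{k-1}$ into cubes of side $r$, and $[-\ell,\ell]^{d_\perp}$ into cubes of side $2\ell\varrho$. Take the images of all products of cubes and remove overlaps. This partitions $\Sigma$ into

$$
m\asymp r^{1-k}\varrho^{-d_\perp}
$$

cells $Q$, some possibly empty, with $\nu(Q)\lesssim1/m$. A neuron *cuts* $Q$ if $\omega\cdot x+b$ takes both signs on $Q$. Define

$$
S(\omega,b)^2=\frac1m\sum_{Q\text{ cut}}\big(\operatorname{osc}_Q(\omega\cdot x+b)\big)^2,
$$

where $\operatorname{osc}$ is the supremum minus the infimum.

**Proposition 1.** *Fix such a partition with $m\le p$, and an integer $M\ge m$. With high probability, every fitting network satisfies*

$$
\mathcal I(F)\le\ell^C\Big(\frac{NM}{p}+\frac{\langle|a|\,S(\omega,b)\rangle}{\sqrt M}\Big),
$$

*where $C$ does not depend on $M$.*

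**Lemma 1.** *Every neuron satisfies $S(\omega,b)\lesssim|\omega_\parallel|\,r^{3/2}+|\omega_\perp|\,\varrho^{3/2}$.*

These are proved in Appendices A and B. Together they show that compression allows long cells in the uninformative directions, and hence fewer cells.

*Proof of Theorem 1.* Take $r=(p\lambda^{d_\perp})^{-2/(3d)}$ and $\varrho=r\lambda^{2/3}$. The assumption $\lambda^k\le p$ gives $\varrho\le1$, so rounding $1/r$ and $1/\varrho$ up changes only constants. Then $m\asymp rp^{2/3}$. By (3) and Lemma 1, $\langle|a|S\rangle\lesssim Wr^{3/2}$. Proposition 1 with $M=m$ gives

$$
\mathcal I(F)\lesssim Wrp^{-1/3}\asymp W\Delta(\lambda).
$$

By (4), almost every misclassified point with $|x|\le\ell$ has $\min(|t|,1)\le\kappa|F(\bar x)|/W$. The upper bound in (2) yields

$$
\epsilon(F)\le C\kappa\,\mathcal I(F)/W+P(|x|>\ell).
$$

The last term is smaller than any power of $1/p$. ∎

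## 3 Stripe model

### 3.1 Learning curves

**Theorem 2.** *For every stripe model there is a constant $\kappa_0$ with the following property. Fix $\lambda=\lambda(p)\in[1,p]$. With high probability, some $\kappa_0$-steep fitting network, of infinite width, has $\Lambda\ge\lambda$ and $\epsilon(F)\gtrsim\Delta(\lambda)$.*

For $0\le\gamma\le1$, the worst-case exponent of steep networks with $\Lambda\ge p^\gamma$ is therefore

$$
\beta=\frac{d+2+2\gamma(d-1)}{3d}.
$$

At $\gamma=1/2$ this is $(2d+1)/(3d)$, which exceeds (1) for every $d\ge2$. A guarantee of $\beta=1$ requires $\gamma=1$.

### 3.2 Hiding errors between training points

The construction displaces the decision boundary by small bumps, placed where no training point detects them. Random signs make the neuron densities of different bumps largely cancel, so many bumps cost little weight. Let $dw$ be the uniform probability measure on the unit sphere.

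**Lemma 2.** *Let $2\le n\le d$, $1/p\le r\le\ell^{-2}$ and $\delta=r^{(n+2)/2}\ell^{-n}$. There are $m\asymp(\ell r)^{1-n}$ unit vectors $e_j\in\mathbb R^n$, within angle $\pi/8$ of the first basis vector, whose zones*

$$
Z_j=\{z\ne0:\ z\text{ is at angle less than }\ell r\text{ from }\pm e_j\}
$$

*are disjoint. There are also continuous functions $\psi_j$ on $S^{n-1}$ with the following properties.*

*(a) Put $h_j(z)=\int\sigma(w\cdot z)\psi_j(w)\,dw$. On the unit sphere, $|h_j|\le C\delta$ everywhere, $h_j\ge c\delta$ within angle $r$ of $e_j$, and $|h_j|\le\delta/(mp^3)$ outside $Z_j$.*

*(b) For every set $J$ of indices, all but a fraction $p^{-2}$ of the signs $\xi\in\{\pm1\}^J$ satisfy $\|\sum_{j\in J}\xi_j\psi_j\|_\infty\le1/2$.*

The proof is in Appendix C.

*Proof of Theorem 2.* Use Lemma 2 with $n=d$ and $r=\ell^{-2}(\lambda/p)^{2/(3d)}$, and put $\theta=1/(\lambda\ell^2)$. For a set $J$ to be chosen, take $\Psi=\sum_J\xi_j\psi_j$ with $\|\Psi\|_\infty\le1/2$. Let $u_0=\max\Gamma$ and

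$$
F(u,v)=t(u)+\int\sigma\big(u-u_0+\theta\,w\cdot(1,v)\big)\,\Psi(w)\,dw .
$$

The signed distance $t(u)$ is continuous and piecewise linear, hence a finite network. Thus $F$ has a representation in which $|a|\le C$, $|\omega_\parallel|=1$ and $|\omega_\perp|\le\theta$ for all neurons. It follows that $W\le C$ and $\Lambda\ge\lambda$.

The integral is $\frac12$-Lipschitz in $u$, so

$$
\tfrac12|t|\le y(x)\,[F(x)-F(\bar x)]\le\tfrac32|t|. \tag{5}
$$

This proves steepness. It also shows that $x$ is correctly classified whenever $|t|>2|F(\bar x)|$.

Let $|v|\le\ell$. Since $\theta|(1,v)|\le2/\ell$, we have $F(u,v)=0$ for $u\in\Gamma\setminus\{u_0\}$. At the remaining interface, $F(u_0,v)=\theta\sum_J\xi_jh_j(1,v)$. Note that $(1,v)\in Z_j$ implies $|v|\le1$. Hence $|F(\bar x)|\le C_1\theta\delta$ if $(1,v)\in\bigcup_JZ_j$, and $|F(\bar x)|\le p^{-3}$ otherwise. The constant $C_1$ does not depend on $J$ or $\xi$.

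Let $J$ consist of the indices $j$ for which no training point has both $(1,v)\in Z_j$ and $|t|\le2C_1\theta\delta$. The expected number of training points with $|t|\le2C_1\theta\delta$ is $O(p\theta\delta)=O(m/\ell)$. By Markov's inequality, $|J|\ge m/2$ with high probability. Also with high probability, all training points have $|v|\le\ell$ and $|t|>p^{-2}$. On these events, $F$ fits.

By (5), a point is misclassified if $yF(\bar x)<0$ and $|t|<\frac23|F(\bar x)|$. For each $j\in J$, we have $|F(u_0,v)|\ge c\theta\delta$ on a set of $v$ of Gaussian measure at least $cr^{d-1}$, and these sets are disjoint. Therefore

$$
\epsilon(F)\ge c\,m\,r^{d-1}\theta\delta\gtrsim\lambda^{-1}(\lambda/p)^{(d+2)/(3d)}=\Delta(\lambda).\qquad∎
$$

## 4 Curved boundaries and cylinder model

For $k\ge2$, the value $\sqrt p$ is at least $p^{1/k}$, so Theorem 1 gives the rate $\Delta_*$. Further compression cannot improve this guarantee.

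Let $\mathcal T$ be the class of perturbed cylinders

$$
y=\operatorname{sign}F_\Psi,\qquad F_\Psi(x)=|u|-R+\int_{S^{k-1}}\sigma(w\cdot u)\,\Psi(w)\,dw,
$$

with $\Psi$ continuous and $\|\Psi\|_\infty\le1/2$. We have $|u|=c_k\int\sigma(w\cdot u)\,dw$ for a constant $c_k\ge1$. Each $F_\Psi$ is thus a network with $a>0$, $b=0$, $W\le C$ and $\Lambda=\infty$.

**Theorem 3.** *Let $k\ge2$.*

*(a) In the cylinder model there is a constant $\kappa_0$ such that, with high probability, some $\kappa_0$-steep fitting network of the form $F_\Psi$ has $\epsilon\gtrsim\Delta_*$.*

*(b) Every learning rule, even one that is given the informative subspace, has expected test error $\gtrsim\Delta_*$ on some task in $\mathcal T$.*

*Proof.* Use Lemma 2 with $n=k$ and $r=p^{-2/(3k)}$. Then $\delta=\Delta_*\ell^{-k}$ and $p\delta=O(m/\ell)$.

(a) Take $\Psi=\sum_J\xi_j\psi_j$ with $\|\Psi\|_\infty\le1/2$. Since $t=|u|-R$ and the integral is $\frac12$-Lipschitz, $F_\Psi$ satisfies (5) and is steep. Moreover, $|F_\Psi(\bar x)|\le C_1\delta$ for $u\in\bigcup_JZ_j$, and $|F_\Psi(\bar x)|\le p^{-3}$ otherwise.

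Let $J$ index the zones containing no training point with $|t|\le2C_1\delta$. As in Theorem 2, with high probability $|J|\ge m/2$ and no training point has $|t|\le p^{-2}$. Then $F_\Psi$ fits, and (5) gives $\epsilon(F_\Psi)\ge c\,m\,r^{k-1}\delta\gtrsim\Delta_*$.

(b) For each $\xi\in\{\pm1\}^m$, let $y_\xi$ be the task with $\Psi=\sum_j\xi_j\psi_j$. In the unit direction $z$, its boundary lies at radius $R/(1+\sum_j\xi_jh_j(z))$.

Flipping $\xi_j$ changes the labels on a set of probability at most

$$
C\delta\big((\ell r)^{k-1}+p^{-3}\big)=O\big(1/(p\ell)\big).
$$

The part of this set with $u\in Z_j$ has probability at least $c\delta r^{k-1}$.

Use the same inputs, and the same internal randomness of the rule, for both tasks. With probability at least $1/2$ the labelled samples coincide. In that case the rule returns the same classifier, and its two errors within $Z_j$ sum to at least $c\delta r^{k-1}$.

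Averaging over $\xi$ and summing over the disjoint zones gives mean error at least $cm\delta r^{k-1}\gtrsim\Delta_*$. By Lemma 2(b), the tasks outside $\mathcal T$ contribute at most $p^{-2}$ to this mean. ∎

**Optimality on $\mathcal T$.** The boundaries in $\mathcal T$ are convex and lie between radii $2R/3$ and $2R$. The Hessian of $F_\Psi$ in $u$ is a constant multiple of $|u|^{-1}\int_{S^{k-1}\cap u^\perp}w\otimes w\,(c_k+\Psi(w))$. Their radial functions are therefore bounded in $C^2$, so the charts and the constants in (2) can be chosen uniformly. Each $F_\Psi$ is also steep for its own task, since $|F_\Psi|$ is at least half the radial distance to its zero set. Thus Theorem 1 holds uniformly on $\mathcal T$, and its exponent is the best that any rule can have there.

**Comparison with the predicted exponent.** For $k\ge2$, the exponent in (1) exceeds $(k+2)/(3k)$ exactly when

$$
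3d(k-4)>3k^2-4k-8.
$$

This never happens for $k\le4$. For instance, a fitting network on the circular cylinder with $\Lambda\ge\sqrt p$ can have error of order $p^{-1/2}$ only if (4) fails for all $\kappa$ below $p^{1/6}$, up to logarithms. For $k\ge5$ the inequality holds once $d$ is large, starting at $d=16$ when $k=5$. In that range, Theorem 3(a) shows that no amount of compression implies (1), even for steep networks.

## 5 Compression forced by positivity

Call a network *positive* if all its neurons have $a\ge0$ and $b=0$. The offset $a_0$ remains free. Its *balanced* parametrization rescales each neuron so that $a=|\omega|$, without changing $F$.

**Theorem 4.** *In the cylinder model, with high probability, every positive fitting network satisfies*

$$
\epsilon(F)\lesssim p^{-\frac{k+2}{3k}},\qquad \Lambda\gtrsim p^{\frac{k+2}{6k}},
$$

*where $\Lambda$ is computed in the balanced parametrization. Up to logarithms, the first bound is sharp for all $k\ge2$ and the second is sharp for $k=2$.*

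### 5.1 Curvature and effective width

A tilted positive neuron adds curvature along $v$, and no other neuron can cancel it. A small $\mathcal I(F)$ therefore forces compression. Compression in turn reduces the effective width, which forces a small $\mathcal I(F)$. The proof combines these two inequalities.

*Proof of Theorem 4.* After multiplying by a positive number, write

$$
F(x)=a_0+\int\sigma(w\cdot x)\,\pi(dw),
$$

with $\pi$ a probability measure on $S^{d-1}$. Then $N=1$. Put $T=\int|w_\perp|^2\,d\pi$. In the balanced parametrization,

$$
\Lambda^2=\frac{d_\perp}{k}\,\frac{1-T}{T}.
$$

With high probability both labels occur and all training points lie in the ball of radius $\ell$. A fitting $F$ then vanishes somewhere in that ball, so $|a_0|\le\ell$. Let $\mathbb E$ average over $z$ uniform on $\Gamma$ and $v$ standard Gaussian. Gaussian tails give $\mathbb E|F(z,v)|\le C\mathcal I(F)+1/p$.

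*Step 1: tilt creates curvature.* The density of $v/2$ is at most $2^{d_\perp}$ times that of $v$. Hence

$$
\mathbb E[F(z,v)-F(z,v/2)]\le(1+2^{d_\perp})\,\mathbb E|F(z,v)|.
$$

Let $\zeta$ be a standard normal variable with density $\varphi$. For fixed $A$, the derivative in $s>0$ of the mean of $\sigma(A+s\zeta)$ is $\varphi(A/s)$. A neuron with $|w_\perp|=\theta$ therefore contributes

$$
\int_{\theta/2}^{\theta}\mathbb E\,\varphi(w_\parallel\cdot z/s)\,ds\ \ge\ c\theta^2
$$

to the left side. Here we used that, for $k\ge2$ and $s\le1$, the event $|w_\parallel\cdot z|\le s$ has probability at least $cs$. Integrating against $\pi$ gives

$$
T\le C\big(\mathcal I(F)+1/p\big). \tag{6}
$$

*Step 2: small tilt reduces the effective width.* Use the partition with $\varrho=1$ and $r\asymp p^{-2/(3k)}$, so that $m\asymp r^{1-k}$. Let $|w_\perp|=\theta$ and $\tau=C(r+\ell\theta)$. On the image of each product of cubes, $w\cdot x$ oscillates by at most $\tau$. If the corresponding cell is cut, then $|w_\parallel\cdot z|\le2\tau$ throughout that image.

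For $\theta\le1/2$, this band of $\Gamma$ has area at most $C\tau$. The chart images of the cubes have area at least $cr^{k-1}$ and bounded overlap, so the fraction of cut cells is at most $C\tau$. For $\theta>1/2$, that bound is trivial. Consequently

$$
S(w,0)\lesssim(r+\theta)^{3/2}\le C\big(r^{3/2}+\theta^2r^{-1/2}\big).
$$

Apply Proposition 1 with $M=\lceil\ell^Km\rceil$. We have $rm\ge c$ and $m/p\asymp r^{3/2}/\sqrt m\asymp\Delta_*$. Hence

$$
\mathcal I(F)\le\ell^{C_2}\big(\ell^K\Delta_*+\ell^{-K/2}T\big),
$$

with $C_2$ independent of $K$. Choose $K=2C_2+2$ and substitute (6). The resulting multiple of $\mathcal I(F)$ can be absorbed into the left side, leaving $\mathcal I(F)\lesssim\Delta_*$ and $T\lesssim\Delta_*$. This proves the bound on $\Lambda$.

*Step 3: test error.* By compactness, $\mathbb E\,\sigma(w\cdot(z,v))\ge c_0>0$ for all unit $w$. Thus $a_0\le-c_0+o(1)$. For $|v|\le\ell$,

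$$
F(0,v)\le a_0+\ell\sqrt T\le-c_0/2.
$$

Suppose that $x=(\rho z,v)$ is misclassified, with $z\in\Gamma$ and $|v|\le\ell$. Since $F$ is convex,

$$
\begin{aligned}
0&\le\rho F(z,v)-(1-\rho)c_0/2&&\text{if }\rho<1,\\
F(z,v)&\le-(1-1/\rho)\,c_0/2&&\text{if }\rho>1.
\end{aligned}
$$

In both cases $\min(|t|,1)\le C|F(\bar x)|$. By (2), $\epsilon(F)\le C\mathcal I(F)+P(|x|>\ell)\lesssim\Delta_*$.

*Step 4: sharpness.* The networks of Theorem 3(a) are positive, so the error bound is sharp.

For $k=2$, divide the lines through the origin into $m=\lceil p^{1/3}\rceil$ equal sectors, and set $\theta=1/(m\ell^2)$. Start from the representation of $|u|-R$ in Section 4. For each neuron whose kink line lies in the middle third of a selected sector, replace $\sigma(w\cdot u)$ by the average of $\sigma(w\cdot u\pm\theta v_1)$.

For $|v|\le\ell$, a neuron changes by at most $\theta\ell$, and only where $|w\cdot u|\le\theta\ell$. The sign of $F$ is thus unchanged for $|u|\le R/2$. For $|u|\ge R/2$, the change in $F$ is at most $C_3(\theta\ell)^2$, and it vanishes outside the selected sectors.

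Select the sectors containing no training point with $|t|\le C_3(\theta\ell)^2$. The expected number of such points is $O(m/\ell^2)$, so with high probability at least half the sectors are selected. The resulting positive network fits and has $T\ge c\theta^2$. Hence $\Lambda\lesssim p^{1/3}$. ∎

### 5.2 Training

A gradient method provably reaches the networks of Theorem 4. Freeze independent Gaussian first-layer weights, and run projected gradient flow on the mean hinge loss over $a\ge0$ and $a_0\in\mathbb R$.

Almost surely, a large multiple of $|u|-R$ has margin at least two on the training set. The frozen directions become dense in the sphere as the width grows. Replacing each neuron of this function by the nearest frozen direction therefore gives a parameter $\mathbf a^*$ of zero loss, for all sufficiently large widths. The problem is convex, so the loss at time $s$ is at most $|\mathbf a(0)-\mathbf a^*|^2/(2s)$. Once it is below $1/p$, the network fits. On the circular cylinder, this gives an exponent of at least $2/3$ without any movement of the first layer.

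If both layers follow gradient flow from $a=|\omega|>0$, with no hidden biases, conservation of $a^2-|\omega|^2$ keeps the network positive and balanced. Theorem 4 then applies whenever the training error is zero. We do not prove that this second dynamics reaches zero training error.

## 6 Conclusion

For steep networks on stripes and cylinders, a compression of order $\sqrt p$ has an exact worst-case value, which differs from the one obtained through the kernel analogy. On stripes, more compression keeps improving the guarantee until $\Lambda\sim p$. On cylinders, $\sqrt p$ already yields the best guarantee available, and for positive networks fitting alone yields the same rate.

Two questions remain. The first is whether the unconstrained dynamics of [1] preserves steepness and $\Lambda\sim\sqrt p$ until the end of training. The second is the exact worst-case curve for $k\ge2$ and $\Lambda<p^{1/k}$, where we have proved only an upper bound.

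## Appendix A. Proof of Proposition 1

Let $\hat P$ be the empirical measure. We use the Vapnik–Chervonenkis relative deviation inequality [14, Theorem 5.1] in the following form. If a fixed class of sets has at most $\Pi$ traces on any $2p$ points, then with probability at least $1-1/p$ all its members satisfy

$$
P(E)\le2\hat P(E)+4\log(4p\Pi)/p. \tag{7}
$$

**A class of small complexity.** Let $\mathcal G$ consist of the functions on $\Sigma$ that are the sum of a cellwise affine function and a linear combination of $M$ neurons. For $g\in\mathcal G$, put

$$
E_g=\{x:\ \bar x\in\Sigma,\ |t|\le t_0,\ -y(x)\,g(\bar x)>|t|\}.
$$

On $2p$ points, the $M$ neurons have at most $(2p+1)^{(d+1)M}$ joint activation patterns. Given a pattern, membership of each point in $E_g$ is an affine inequality in $(d+1)(m+M)$ parameters. This leaves at most $(2p+1)^{(d+1)(m+M)}$ traces per pattern. Hence (7) gives

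$$
P(E_g)\le2\hat P(E_g)+CM\ell/p\qquad\text{for all }g\in\mathcal G. \tag{8}
$$

**A weighted empirical measure.** Write $t_\mu=t(x^\mu)$ and define

$$
\hat\nu=\sum_{\mu:\ \bar x^\mu\in\Sigma,\ |t_\mu|\le t_0}\frac{\delta_{\bar x^\mu}}{\max(p|t_\mu|,m)}.
$$

For each cell, $X=m\hat\nu(Q)$ is a sum of independent variables in $[0,1]$. By (2), $\mathbb EX\le C\ell\,m\,\nu(Q)\lesssim1$. Since $\mathbb Ee^X\le e^{2\mathbb EX}$, the event $X>2\mathbb EX+2\ell$ has probability at most $p^{-2}$. A union bound gives, with high probability,

$$
(\nu+\hat\nu)(Q)\lesssim1/m\qquad\text{for all cells }Q. \tag{9}
$$

Assume from now on that (8) and (9) hold, that both labels occur, and that all training points have norm at most $\ell$. These events do not depend on $F$.

**Sparsification.** For each neuron, let $D_{\omega,b}$ equal $\sigma(\omega\cdot x+b)$ on the cells it cuts, and zero elsewhere. Then $\sigma(\omega\cdot x+b)-D_{\omega,b}$ is cellwise affine. On a cut cell, $D_{\omega,b}$ is bounded by the oscillation of $\omega\cdot x+b$. By (9), its norm in $L^2(\nu+\hat\nu)$ satisfies $\|D_{\omega,b}\|\lesssim S(\omega,b)$.

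Let $V=\langle|a|\,\|D_{\omega,b}\|\rangle$. If $V>0$, draw $M$ neurons independently with probability proportional to $|a|\,\|D_{\omega,b}\|$, and average the functions $V\operatorname{sign}(a)D_{\omega,b}/\|D_{\omega,b}\|$. This estimates $\langle aD_{\omega,b}\rangle$ without bias and with mean squared error at most $V^2/M$. If $V=0$, use the zero function.

Replace $\langle aD_{\omega,b}\rangle$ in $F$ by a realization with at most this error. The result is a function $\tilde F\in\mathcal G$. The total mass of $\nu+\hat\nu$ is $\lesssim1$, so

$$
\eta:=\int|F-\tilde F|\,d(\nu+\hat\nu)\lesssim\langle|a|S\rangle/\sqrt M. \tag{10}
$$

**Using the fit.** A fitting $F$ vanishes somewhere in the ball of radius $\ell$. We can therefore choose $B=C\ell N\ge N$ such that $|F|\le2Bt_0$ on $\Sigma$. Let $E=E_{\tilde F/(2B)}$.

Fitting and the Lipschitz bound imply $-y(x^\mu)F(\bar x^\mu)<B|t_\mu|$. If $x^\mu\in E$, it follows that $|F-\tilde F|(\bar x^\mu)>B|t_\mu|$, and hence

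$$
1\le\frac{m+p\,|F-\tilde F|(\bar x^\mu)/B}{\max(p|t_\mu|,m)}.
$$

Summing over these points gives

$$
\hat P(E)\le\frac mp\,\hat\nu(\Sigma)+\frac\eta B .
$$

On the other hand, $\min(|\tilde F|,2Bt_0)\ge|F|-|F-\tilde F|$ on $\Sigma$. The lower bound in (2) gives

$$
P(E)\ge c\int\min\Big(\frac{|\tilde F|}{2B},\,t_0\Big)\,d\nu\ge\frac{c}{2B}\big(\mathcal I(F)-\eta\big).
$$

Inserting both estimates in (8) yields $\mathcal I(F)\lesssim\eta+NM/p$. Equation (10) completes the proof. ∎

## Appendix B. Proof of Lemma 1

**A one-dimensional inequality.** For $G\in C^2[0,1]$ and $\rho>0$,

$$
\int_0^1|G'|\,\mathbf 1\{|G|\le\rho|G'|\}\le2^{3/2}\rho\,\big(2\|G'\|_\infty+\|G''\|_\infty\big). \tag{11}
$$

To see this, let $H=(G^2+\rho^2G'^2+\varepsilon)^{1/2}$ with $\varepsilon>0$. Then $|GG'/H|\le|G'|$, and

$$
\Big(\frac{GG'}H\Big)'=\frac{\rho^2G'^4+\varepsilon G'^2+(G^2+\varepsilon)GG''}{H^3}\ge\frac{\rho^2G'^4}{H^3}-|G''|.
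$$

Integrate and let $\varepsilon\downarrow0$. Where $|G|\le\rho|G'|$, the limit of $\rho^2G'^4/H^3$ is at least $|G'|/(2^{3/2}\rho)$. This proves (11).

**Cut cells.** Work in one chart, where the preactivation is

$$
L(s,v)=\omega_\parallel\cdot\Phi(s)+\omega_\perp\cdot v+b.
$$

On a product of cubes $I\times I'$, its oscillation is $o_I+o$. Here $o_I\le C|\omega_\parallel|r$ comes from the first term, and $o=2\ell\varrho\|\omega_\perp\|_1$ from the second. If the cell is cut, then $|L|\le o_I+o$ on all of $I\times I'$.

*Products with $o_I\le o$.* We may assume $o>0$. For fixed $I$, the relevant cubes $I'$ lie in a slab of thickness $4o/|\omega_\perp|\le C\ell\varrho$. They form a fraction at most $C\varrho$ of all cubes $I'$. These products contribute at most $C\ell^2|\omega_\perp|^2\varrho^3$ to $S^2$.

*Products with $o_I>o$.* These occur only when $k\ge2$ and $\omega_\parallel\ne0$. By homogeneity, assume $|\omega_\parallel|=1$. Fix $I'$ and a point $v\in I'$, and put $G=L(\cdot,v)$. The first and second derivatives of $G$ are bounded by $C$, and $|G|\le2o_I$ on each relevant cube $I$. It suffices to prove that $\sum_Ir^{k-1}o_I^2\le Cr^3$ over these cubes.

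Let $C_4$ be a large constant. The cubes with $o_I\le C_4r^2$ contribute at most $C_4^2r^4$. On any other cube, some partial derivative $\partial_iG$ has absolute value at least $o_I/(kr)$ at some point. It varies by at most $Cr$ on $I$, so for large $C_4$ we have $|\partial_iG|\ge o_I/(2kr)$ throughout $I$. On that cube,

$$
|G|\le4kr\,|\partial_iG|\qquad\text{and}\qquad o_I^2\le Cr^2|\partial_iG|.
$$

The remaining cubes thus contribute at most

$$
Cr^2\sum_{i=1}^{k-1}\int_{[0,1]^{k-1}}|\partial_iG|\,\mathbf 1\{|G|\le4kr|\partial_iG|\}\,ds\le Cr^3,
$$

by (11) applied along coordinate lines. Averaging over $I'$ and summing over the charts proves the lemma. ∎

## Appendix C. Proof of Lemma 2

Choose a maximal family $e_j$ in the stated cap with pairwise angles at least $2\ell r$. Its size is $m\asymp(\ell r)^{1-n}\le p^C$, and its zones are disjoint. With $\zeta\sim\mathcal N(0,I_n)$, define

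$$
\psi_j(w)=-\frac{\delta}{r^2}\,\mathbb E\Big[|\zeta|\int_1^2\cos\big(\tau|\zeta|\,w\cdot e_j/r\big)\,d\tau\Big].
$$

**Shape of the bumps.** Let $z$ be a unit vector at angle $\vartheta\in[0,\pi/2]$ from the line $\mathbb Re_j$. Use polar coordinates for $\zeta$, and then split $\zeta$ into its components along and orthogonal to $z$. This gives

$$
\begin{aligned}
h_j(z)&=-\frac\delta{r^2}\int_1^2\mathbb E\big[\sigma(\zeta\cdot z)\cos(\tau\,\zeta\cdot e_j/r)\big]\,d\tau\\
&=\frac\delta{r^2}\int_1^2\exp\Big(-\frac{\tau^2\sin^2\vartheta}{2r^2}\Big)\,H\Big(\frac{\tau\cos\vartheta}r\Big)\,d\tau,
\end{aligned}
$$

where $H(s)=-\int_0^\infty x\varphi(x)\cos(sx)\,dx$.

The function $H$ is bounded, and integration by parts gives $H(s)=\varphi(0)s^{-2}+O(s^{-4})$ as $s\to\infty$. Thus $h_j\ge c\delta$ when $\vartheta\le r$. Also,

$$
|h_j(z)|\le C\delta\exp(-c\vartheta^2/r^2).
$$

For $\vartheta\le\pi/3$ this follows from the decay of $H$. For larger angles, the Gaussian factor absorbs $r^{-2}$. Outside $Z_j$, the bound is at most $C\delta e^{-c\ell^2}\le\delta/(mp^3)$. This proves (a).

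**Cancellation of the densities.** We have $|\int_1^2\cos(\tau s)\,d\tau|\le3/(1+|s|)$, and $x/(1+xs)\le(1+x)/(1+s)$ for $x,s\ge0$. Therefore

$$
|\psi_j(w)|\le\frac{C\delta r^{-2}}{1+|w\cdot e_j|/r}.
$$

The caps of radius $r$ around the $e_j$ are disjoint. Comparing areas shows that at most $C2^ir^{2-n}$ indices satisfy $|w\cdot e_j|\le2^ir$, for each $i\ge0$. Summing over these scales,

$$
\sum_j\psi_j(w)^2\le C\delta^2r^{-4}\,r^{2-n}\sum_{i\ge0}2^{-i}\le C\ell^{-2n}.
$$

For uniform random signs and fixed $w$, Hoeffding's inequality bounds the probability that $|\sum_J\xi_j\psi_j(w)|>1/4$ by $2\exp(-c\ell^4)$. The sum is Lipschitz in $w$ with constant $Cm\delta r^{-3}\le p^C$. A union bound over a net of polynomial size proves (b). ∎
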